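# Sharp Convergence Rates of Biggs' Method and Related Methods with Exact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Schnabel showed that the BFGS method remains Q-superlinearly convergent when its secant equation is changed to $H_{i+1}y_i=\rho_is_i$ with $\sum|\rho_i-1|<\infty$, as happens in Biggs' method. We determine what such a change can cost. We assume exact line searches, parameters $\rho_i$ between positive bounds, and a uniformly convex function of $n\ge3$ variables whose Hessian is Lipschitz at the minimizer.

A prescribed sequence $\{\rho_i\}$ then guarantees Q-superlinear convergence if and only if it converges. The R-order is always at least the positive root $\theta_n$ of $t^n=t+1$, and summability does not improve this bound. Indeed, $\rho_i=1+\sigma2^{-i-1}$ with any $\sigma>0$ gives order exactly $\theta_n$, from an open set of starting data, on every such function that is $C^4$ with nonzero third derivative at the minimizer. In contrast, the least R-order of both the BFGS and Biggs' method is exactly the positive root $\tau_n$ of $t^n=t^{n-1}+1$, with no linear independence assumption on the steps. Thus an arbitrarily small summable change of the secant equation can multiply the asymptotic iteration count by $\ln\tau_n/\ln\theta_n\sim\log_2n$.

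## 1. Introduction

We study the speed of a family of quasi-Newton methods for minimizing $f:R^n\to R$. Write $g_i=\nabla f(x_i)$, $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. Starting from $x_0$ and a symmetric positive definite $H_0$, these methods set

$$x_{i+1}=x_i-\lambda_iH_ig_i, \tag{1.1}$$

$$H_{i+1}=V_iH_iV_i^T+\rho_i\frac{s_is_i^T}{s_i^Ty_i},\qquad V_i=I-\frac{s_iy_i^T}{s_i^Ty_i}. \tag{1.2}$$

The new matrix obeys the modified secant equation $H_{i+1}y_i=\rho_is_i$ of Huang [7]. The choice $\rho_i=1$ is the BFGS update. Biggs [2] uses a cubic model along the step to obtain

$$\rho_i=\frac{s_i^Ty_i}{4g_{i+1}^Ts_i+2g_i^Ts_i-6(f(x_{i+1})-f(x_i))}. \tag{1.3}$$

Throughout, $\rho_i$ lies in a fixed interval $[\rho_{\min},\rho_{\max}]\subset(0,\infty)$ containing 1. In Biggs' method, (1.3) is projected onto this interval, or replaced by 1 if it is undefined.

Schnabel [14] proved that $\rho_i\to1$ is necessary to guarantee Q-superlinear convergence when $\lambda_i\equiv1$. He also proved that

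$$\sum_{i=0}^\infty|\rho_i-1|\le\sigma \tag{1.4}$$

is sufficient, with small $\sigma$ for local convergence with unit steps, and with any finite $\sigma$ for a Wolfe line search that prefers the unit step. He verified summability for Biggs' method, and concluded that successful methods of the form (1.2) are ultimately almost indistinguishable from the BFGS.

We ask how far these conditions can be weakened, and whether (1.4) preserves the order of convergence of the BFGS. To separate the quality of the search directions from that of the step lengths, we let **$\lambda_i$ minimize $f$ along the search line**. A sequence generated in this way is called a *run*. We make the following assumption.

**Assumption A.** The function $f$ is twice continuously differentiable, and $\nabla^2f(x)\succeq\gamma I$ for some $\gamma>0$ and all $x$. For some $\ell$, and all $x$ near the minimizer $x_*$,
$$\|\nabla^2f(x)-\nabla^2f(x_*)\|\le\ell\|x-x_*\|.$$

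We measure progress by
$$\varepsilon_i=\big(2(f(x_i)-f(x_*))\big)^{1/2},\qquad q_i=\varepsilon_{i+1}/\varepsilon_i.$$
The errors $\varepsilon_i$ decrease and are comparable to $\|x_i-x_*\|$. Convergence is Q-superlinear if $q_i\to0$. The R-order is $\liminf|\ln\varepsilon_i|^{1/i}$. A run that reaches $x_*$ counts as Q-superlinear and of infinite order. Let $\theta_n,\tau_n>1$ be defined by

$$\theta_n^n=\theta_n+1,\qquad \tau_n^n=\tau_n^{n-1}+1.$$

For $n\ge3$ we have $\theta_n<\tau_n$. As $n\to\infty$, $\ln\theta_n\sim(\ln2)/n$ and $\ln\tau_n\sim(\ln n)/n$.

Most earlier work on exact line searches concerns $\rho_i\equiv1$. In that case Q-superlinear convergence follows from Powell [11] and Dixon [6]. Burmeister [4] proved $n$-step quadratic convergence, Baptist and Stoer [1] treated wider classes of updates, and Ritter [13] sharpened the $n$-step estimate. Schuller [15] obtained the order $\tau_n$ when successive steps are uniformly linearly independent. Powell [12] reviews these results and shows by example that the least R-order depends on $n$.

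Bounds on individual steps are more delicate. The least Q-order is one (Yuan [17]; Liu, Li and Wen [8]), and Xu and Hu [16] give a counterexample to a three-step bound. We know of no earlier proof of the order $\tau_n$ without an independence assumption, and of no sharp rates for variable $\rho_i$.

In section 2 we find the exact worst-case Q-factor of a prescribed sequence $\{\rho_i\}$ for $n\ge3$. Section 3 contains our main lower bound: methods obeying (1.4) can have order exactly $\theta_n$, the least possible for any bounded parameters. In section 4 we show that the least order of the BFGS and of Biggs' method is $\tau_n$. Section 5 discusses the consequences.

## 2. A necessary and sufficient condition for Q-superlinear convergence

In this section we show that, for $n\ge3$, the worst Q-factor is determined by the oscillation of $\{\rho_i\}$. We first collect estimates used throughout the paper.

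The method is invariant under affine changes of variables. When analyzing a given $f$, we therefore take $x_*=0$ and $\nabla^2f(0)=I$. Put
$$u_i=s_i/\|s_i\|,\qquad P_i=I-u_iu_i^T,\qquad G_i=\int_0^1\nabla^2f(x_i+ts_i)\,dt.$$
Then $y_i=G_is_i$. The line search and the secant equation give

$$s_i^Tg_{i+1}=0,\qquad y_i^Ts_{i+1}=0,\qquad \lambda_i=\frac{g_i^TH_ig_i}{(H_ig_i)^TG_i(H_ig_i)}. \tag{2.1}$$

We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$. The constants in the next lemma depend only on $f$, $\rho_{\min}$, $\rho_{\max}$, and upper bounds for $f(x_0)$, $\|H_0\|$ and $\|H_0^{-1}\|$. Its proof begins with the trace and determinant argument of Byrd and Nocedal [5].

**Lemma 2.1** Under Assumption A, every run has $\sum\varepsilon_i=O(1)$, bounded $H_i$ and $H_i^{-1}$, $\lambda_i\asymp1$, and $\|s_i\|\asymp\|g_i\|\asymp\varepsilon_i$. Moreover,

$$\|g_i\|=\varepsilon_i+O(\varepsilon_i^2),\qquad y_i=s_i+O(\varepsilon_i^2),\qquad g_{i+1}=P_ig_i+O(\varepsilon_i^2), \tag{2.2}$$

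$$H_{i+1}=P_iH_iP_i+\rho_iu_iu_i^T+O(\varepsilon_i). \tag{2.3}$$

**Proof:** The iterates stay in a compact level set, so $\|g_i\|\asymp\|x_i\|\asymp\varepsilon_i$ and $G_i=I+O(\varepsilon_i)$. Taylor's theorem and $g_{i+1}=P_i(g_i+y_i)$ give (2.2).

Let $B_i=H_i^{-1}$ and $\psi(B)=\operatorname{tr}B-\ln\det B>0$. Let $\phi_i$ be the angle between $s_i$ and $-g_i$, and put $t_i=\|B_is_i\|^2/s_i^TB_is_i$. Since (1.2) is the BFGS update for the pair $(s_i,y_i/\rho_i)$,
$$\psi(B_{i+1})-\psi(B_i)=\frac{\|y_i\|^2}{\rho_is_i^Ty_i}-\ln\frac{s_i^Ty_i}{\rho_i\|s_i\|^2}-t_i+\ln t_i+\ln\cos^2\phi_i\le C+\ln\cos^2\phi_i.$$
Summing and using the arithmetic-geometric mean inequality gives $\sum_{i<k}\cos^2\phi_i\ge ck$ for some $c>0$. Also,
$$f(x_i)-f(x_{i+1})\ge\tfrac\gamma2\|s_i\|^2,\qquad \|G_i\|\|s_i\|\ge\|g_i\|\cos\phi_i.$$
Hence $q_i^2\le1-c'\cos^2\phi_i$ with $c'>0$, and $\varepsilon_k$ is bounded by a decreasing geometric sequence.

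Next let $J_i=V_iV_i^T+s_is_i^T/s_i^Ty_i$. Both $J_i$ and $J_i^{-1}=P_i+y_iy_i^T/s_i^Ty_i$ equal $I+O(\varepsilon_i)$, and
$$\min\{\|H_i^{-1}\|^{-1},\rho_{\min}\}J_i\preceq H_{i+1}\preceq\max\{\|H_i\|,\rho_{\max}\}J_i.$$
As $\prod(1+C\varepsilon_i)$ is bounded, so are $H_i$ and $H_i^{-1}$. Now (2.1) gives the estimates for $\lambda_i$ and $s_i$, and $V_i=P_i+O(\varepsilon_i)$ gives (2.3). ∎

The upper bound in Theorem 2.2 adapts the bounded deterioration argument of Broyden, Dennis and Moré [3]. It measures the distance from $H_i$ to a set of matrices instead of to a single matrix. The matching example stores a small value of $\rho_i$ in one direction, works in the other two until a large value arrives, and then mixes the two stored values.

**Theorem 2.2** Let $a=\liminf\rho_i$ and $b=\limsup\rho_i$. Under Assumption A, every infinite run obeys
$$\limsup q_i\le\frac{b-a}{b+a}. \tag{2.4}$$
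If $n\ge3$ and $\{\rho_i\}$ is any prescribed sequence with $a<b$, then equality holds for some run on a $C^\infty$ function satisfying Assumption A. Thus, for $n\ge3$, a prescribed sequence gives Q-superlinear convergence for all such functions and starting data if and only if it converges.

**Proof:** Fix $0<a'<a$ and $b'>b$. Form $X_i$ by projecting the eigenvalues of $H_i$ onto $[a',b']$. This is the matrix nearest to $H_i$, in the Frobenius norm, in the set $\{X:a'I\preceq X\preceq b'I\}$. For large $i$, the matrix $P_iX_iP_i+\rho_iu_iu_i^T$ also belongs to this set. So $R_i=H_i-X_i$ satisfies
$$\|R_{i+1}\|_F^2\le\|P_iR_iP_i\|_F^2+O(\varepsilon_i)\le\|R_i\|_F^2-\|R_iu_i\|^2+O(\varepsilon_i).$$
Therefore $R_iu_i\to0$. Since $X_i$ and $H_i$ commute,
$$H_i^{-1}u_i=X_i^{-1}u_i-H_i^{-1}X_i^{-1}R_iu_i=X_i^{-1}u_i+o(1).$$
The left side is parallel to $g_i$. By the Kantorovich inequality, the sine of the angle between $u_i$ and $X_i^{-1}u_i$ is at most $(b'-a')/(b'+a')$. Using (2.2) and letting $a'\to a$, $b'\to b$ proves (2.4).

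For the example it suffices to take $n=3$. Further variables can be started at zero, with half the sum of their squares added to $f$.

*The iterates.* We construct the run together with quadratics $Q_i$ that have Hessian $K_i^{-1}$ and satisfy $\nabla Q_i(x_i)=g_i$. Start with $Q_0=\|x\|^2/2$, $H_0=K_0=I$ and $x_0\ne0$.

Let $x_{i+1}$ minimize $Q_i$ along $-H_ig_i$ from $x_i$. After choosing $g_{i+1}\perp s_i$, update $H_i$ by (1.2), and update $K_i$ by the same formula with parameter 1. Let $Q_{i+1}$ have value $Q_i(x_{i+1})$ and gradient $g_{i+1}$ at $x_{i+1}$. Then $Q_{i+1}$ depends continuously on $g_{i+1}$, and equals $Q_i$ if $g_{i+1}=\nabla Q_i(x_{i+1})$.

Call $w$ an eigenvector with value $\mu$ if $H_iw=\mu K_iw$. Since $V_i^Tw=w$ for $w\perp s_i$, the update preserves eigenvectors in $s_i^\perp$, their values, and their inner products $w^TK_iw'$. It also makes $y_i$ an eigenvector with value $\rho_i$, which is $K_{i+1}$-orthogonal to $s_i^\perp$.

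We maintain an ordered $K_i$-orthogonal basis of three eigenvectors. Call step $i$ *pure* if $g_i$ is a multiple of one of them. We may take step 0 to be pure. In a pure step, $s_i=-K_ig_i$ and $x_{i+1}$ minimizes $Q_i$. The other two basis vectors span $s_i^\perp$, and we may choose $g_{i+1}$ to be any small nonzero vector in their span. The position just used receives the vector $y_i$, with value $\rho_i$.

After any number of pure steps, choose later indices $j<k$ with $\rho_j$ close to $a$ and $\rho_k$ close to $b$. Continue with pure steps. Leave the position used at step $j$ untouched afterwards, and alternate between the other two through step $k+1$. Then $s_{k+1}^\perp$ is spanned by $K_{k+2}$-orthonormal eigenvectors $w,w'$ with values $\rho_j,\rho_k$. For $m=k+2$, choose
$$g_m=t(\sqrt{\rho_k}\,w+\sqrt{\rho_j}\,w'),\qquad g_{m+1}=\nabla Q_m(x_{m+1}),$$
with $t>0$ small. Now $K_{m+1}=K_m$, and $y_m$ is parallel to $\sqrt{\rho_j}\,w+\sqrt{\rho_k}\,w'$. The vector $g_{m+1}$ is the part of $g_m$ that is $K_m$-orthogonal to $y_m$. Hence

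$$\left(\frac{g_{m+1}^TK_{m+1}g_{m+1}}{g_m^TK_mg_m}\right)^{1/2}=\frac{\rho_k-\rho_j}{\rho_k+\rho_j}. \tag{2.5}$$

The vector $g_{m+1}$ is $K_{m+1}$-orthogonal to the eigenvectors $y_{m-1}$ and $y_m$, so it is the third eigenvector. Step $m+1$ is therefore pure. We repeat the construction with $\rho_j\to a$ and $\rho_k\to b$.

*The function.* Starting with $f_0=Q_0$, we define smooth functions $f_i$ with $\nabla f_i(x_j)=g_j$ for $j\le i$. We also require $f_i=Q_i$ on an open set $U_i$ containing the ellipsoid $S_i=\{x:Q_i(x)\le Q_i(x_i)\}$. At a step that is not pure, nothing is changed.

At a pure step, $x_{i+1}\in U_i$ is stationary for $f_i$, so it differs from $x_0,\dots,x_i$. Take a smooth cutoff $\chi_i$ with compact support in $U_i\setminus\{x_0,\dots,x_i\}$, equal to 1 on a ball $U_{i+1}$ about $x_{i+1}$. Set
$$f_{i+1}=f_i+\chi_i(Q_{i+1}-Q_i).$$
Choose $g_{i+1}$ so small that $S_{i+1}\subset U_{i+1}$ and the added term has all derivatives of orders $0,\dots,i+2$ bounded by $2^{-i-3}$.

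The limit $f$ is $C^\infty$ and satisfies $\|\nabla^2f-I\|\le1/2$, $\nabla f(x_i)=g_i$ and $\nabla^2f(x_i)=K_i^{-1}$. The constructed sequence is thus a run on $f$. By Lemma 2.1 it converges to $x_*$. Hence $K_i\to\nabla^2f(x_*)^{-1}$ and $g_i^TK_ig_i/\varepsilon_i^2\to1$, and (2.5) gives equality in (2.4). ∎

## 3. The least order of modified secant methods

In this section we show that the least R-order of (1.1)–(1.2) is $\theta_n$, even among methods obeying (1.4). Both bounds come from following one component of the gradient for $n$ steps.

**Lemma 3.1** Let Assumption A hold, let $v$ be a unit vector, and let $\mu\in[\rho_{\min},\rho_{\max}]$. Suppose that for some index $l$ and some $D\ge\varepsilon_l^2$,
$$|v^Tg_l|\le D,\qquad\|H_lv-\mu v\|\le D/\varepsilon_l.$$
Then each step $m$ of the run with $l\le m\le l+n$ satisfies

$$|v^Tu_m|+\|H_{m+1}v-\mu v\|=O(D/\varepsilon_m),\qquad v^Tg_{m+1}=O(D), \tag{3.1}$$

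$$v^Tg_{m+1}=(1-\lambda_m\mu)v^Tg_m+O\big(\varepsilon_m\|H_mv-\mu v\|+\varepsilon_m^2\big). \tag{3.2}$$

For $m>l$ the remainder in (3.2) is $O(Dq_{m-1})$. The constants have the same dependence as in Lemma 2.1.

**Proof:** Suppose that $v^Tg_m=O(D)$ and $H_mv-\mu v=O(D/\varepsilon_m)$, as is true for $m=l$. Then
$$v^Ts_m=-\lambda_m\mu v^Tg_m-\lambda_m(H_mv-\mu v)^Tg_m=O(D).$$
This bounds $v^Tu_m$. Together with (2.2), it gives (3.2) and $v^Tg_{m+1}=O(D)$. Since $P_mv=v+O(D/\varepsilon_m)$ and $\varepsilon_m\le D/\varepsilon_m$, equation (2.3) gives the rest of (3.1). The induction continues because $\varepsilon_{m+1}\le\varepsilon_m$. The last estimate follows from (3.1) at step $m-1$ and $\varepsilon_m^2\le q_{m-1}\varepsilon_l^2$. ∎

By (2.1) and (2.3), the lemma always applies with

$$v=u_i,\qquad\mu=\rho_i,\qquad l=i+1,\qquad D=C\varepsilon_i\varepsilon_{i+1}. \tag{3.3}$$

This yields an $n$-step estimate of the classical kind [1,4,13]. We include it to show that the example which follows is extremal.

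**Theorem 3.2** Let $n\ge2$. Under Assumption A, every infinite run satisfies $\varepsilon_{k+n}\le C\varepsilon_k\varepsilon_{k+1}$ and has R-order at least $\theta_n$.

**Proof:** By (3.1) and (3.3), $|u_i^Tu_m|=O(\varepsilon_k\varepsilon_{k+1}/\varepsilon_{k+n})$ for $k\le i<m\le k+n$. The Gram matrix of these $n+1$ unit vectors is singular, so some off-diagonal entry has magnitude at least $1/n$. This proves the inequality. The numbers $L_k=-\ln(C\varepsilon_k)$ are eventually positive and obey $L_{k+n}\ge L_k+L_{k+1}$. Hence $L_k\ge c\theta_n^k$ for some $c>0$ and all large $k$. ∎

For $n=2$ this gives $q_{k+1}\le C\varepsilon_k$, so the restriction $n\ge3$ in Theorem 2.2 is needed.

The lower bound arises as follows. The third derivative of $f$ creates a component of $g_{i+2}$ along $u_i$, of size $\varepsilon_i\varepsilon_{i+1}$. Each later step $m$ multiplies this component by about $1-\lambda_m\rho_i$. If the steps cycle through $n$ nearly orthogonal directions, then $\lambda_m$ is close to $1/\rho_{m-n}$. Unless nearby parameters agree extremely closely, the component survives and dominates $g_{i+n}$.

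**Theorem 3.3** Let $n\ge3$. Let $f$ satisfy Assumption A and be $C^4$ near $x_*$, with $\nabla^3f(x_*)\ne0$. For a prescribed sequence $\{\rho_i\}$, let $\Delta_i$ be the least of 1 and the numbers $|\rho_i-\rho_j|$ with $\max\{0,i-n+2\}\le j<i$. Suppose that every $\Delta_i>0$ and

$$\sum_{i=0}^\infty\theta_n^{-i}\ln(1/\Delta_i)<\infty. \tag{3.4}$$

Then every neighborhood of $(x_*,\nabla^2f(x_*)^{-1})$ contains a nonempty open set of starting data $(x_0,H_0)$ whose runs are infinite and satisfy
$$\exp(-c_2\theta_n^i)\le\varepsilon_i\le\exp(-c_1\theta_n^i)\qquad(i\ge0)$$
with constants $c_1,c_2>0$. These runs have R-order exactly $\theta_n$.

**Proof:** Write $\theta=\theta_n$, and let $T$ be the symmetric trilinear form $\nabla^3f(0)$.

*Starting data.* There is an orthonormal basis $v_0,\dots,v_{n-1}$ with $T(v_j,v_j,v_{j+1})\ne0$ for all $j$, where indices are taken modulo $n$. To see this, note that each of these $n$ quantities is analytic on the connected manifold $SO(n)$. If one vanished identically, $T(v,v,v)$ would be constant on the unit sphere. Being odd, it would be zero, contrary to $T\ne0$. So their product does not vanish identically.

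Choose $\rho_{-n},\dots,\rho_{-1}$ as close to 1 as desired, distinct from each other and from $\rho_0,\dots,\rho_n$. Enlarge the parameter interval if necessary, and put $u_{j-n}=v_j$. For a large number $\Lambda$ and all integers $m$, define
$$\omega_m=\exp(-\Lambda\theta^m),\qquad z_m=(\omega_{m-n+1}/\omega_{m-n})^{1/4}.$$
Note that $\omega_{m+n}=\omega_m\omega_{m+1}$. In particular $\omega_{n-1}=\omega_{-1}\omega_0>\omega_0^2$. Take any starting data with
$$\Big\|x_0-\sum_{j=0}^{n-1}\omega_jv_j\Big\|<\omega_0^2,\qquad\Big\|H_0-\sum_{j=0}^{n-1}\rho_{j-n}v_jv_j^T\Big\|<\omega_0.$$
Then $g_0=\sum\omega_jv_j+O(\omega_0^2)$. All constants below are independent of $\Lambda$ and of the iteration index.

Define
$$D_p=\omega_p,\quad\Gamma_p=1\quad(0\le p<n),\qquad D_p=\varepsilon_{p-n}\varepsilon_{p-n+1},\quad\Gamma_p=\Delta_{p-n}^{\,n-2}\quad(p\ge n).$$
Lemma 3.1 applies to $v=u_{p-n}$, $\mu=\rho_{p-n}$ and $D=CD_p$, with $l=\max\{0,p-n+1\}$. For $p<n$ this follows from the starting data, and for $p\ge n$ it is (3.3).

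We prove by induction that, for all $m\ge0$,

$$C_1^{-1}\Gamma_mD_m\le\varepsilon_m\le C_1D_m, \tag{3.5}$$

$$\min_\pm\|u_m\pm u_{m-n}\|\le z_m,\qquad|\lambda_m-1/\rho_{m-n}|\le z_m. \tag{3.6}$$

The constant $C_1\ge1$ is fixed first, and $\Lambda$ is then taken large. Assume these statements for $0\le m<p$, where $p\ge0$.

*Separation of scales.* By (3.4), the sum $K=\sum_{j\ge0}\theta^{-j}\ln(C_1/\Gamma_j)$ is finite. Taking logarithms in (3.5) and using $\theta^m=\theta^{m-n}+\theta^{m-n+1}$ gives, successively for $m<p$,

$$|\ln\varepsilon_m+\Lambda\theta^m|\le\theta^m\sum_{j\le m}\theta^{-j}\ln(C_1/\Gamma_j)\le K\theta^m. \tag{3.7}$$

Thus $\varepsilon_m$ for $m<p$, and $D_m$ for $m\le p+n-2$, lie between $\omega_m^{1+K/\Lambda}$ and $\omega_m^{1-K/\Lambda}$. For $m\ge p-n$ we have $\omega_m\le\omega_{m+1}/\omega_m\le z_p^4$. So, for large $\Lambda$, the following holds for those of these numbers whose index is at least $p-n$:

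> (S) Each of them is at most $z_p^3$, and so is its ratio to any of them with a smaller index.

For $p<n$ we also have $\omega_0^2/D_p\le\omega_0/\omega_{-1}\le z_p^4$. Finally, $\Gamma_p\ge\exp(-K\theta^p)$, so $z_{p-n}/\Gamma_p\to0$ uniformly in $p$ as $\Lambda\to\infty$.

*The leading component.* Let $h=u_{p-n}^Tg_p$. If $p<n$, then (3.2), (3.6) and (S) give
$$h=\omega_p\prod_{m=0}^{p-1}\Big(1-\frac{\rho_{p-n}}{\rho_{m-n}}\Big)+O(D_pz_{p-n}),$$
and the product is a nonzero constant.

If $p\ge n$, put $i=p-n$. Taylor's theorem gives
$$G_{i+1}-G_i=\tfrac12T(s_i,\cdot,\cdot)+O(\varepsilon_{i+1}+\varepsilon_i^2).$$
Hence, by (2.1) and (S),
$$u_i^Tg_{i+2}=u_i^T(G_{i+1}-G_i)s_{i+1}=\tfrac12\|s_i\|\|s_{i+1}\|T(u_i,u_i,u_{i+1})+O(D_pz_p^3).$$
By (3.6), $u_i$ and $u_{i+1}$ are, up to sign, within $\sum_{m\ge0}z_m$ of two consecutive vectors $v_j,v_{j+1}$. This sum tends to zero as $\Lambda\to\infty$. Therefore $|u_i^Tg_{i+2}|\asymp D_p$. Applying (3.2) for $m=i+2,\dots,p-1$ gives
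$$h=u_i^Tg_{i+2}\prod_{j=i-n+2}^{i-1}\Big(1-\frac{\rho_i}{\rho_j}\Big)+O(D_pz_{p-n}).$$
The magnitude of this product is at least a constant times $\Gamma_p$. In both cases, for large $\Lambda$,

$$c\,\Gamma_pD_p\le|h|\le CD_p, \tag{3.8}$$

where $c,C>0$ do not depend on $C_1$.

*The other components.* By (3.1) and (S), the Gram matrix of $u_{p-n},\dots,u_{p-1}$ is $I+O(z_p^3)$. Moreover,
$$u_j^Tg_p=O(D_pz_p^3)\qquad(p-n<j\le p-1).$$
For $p=0$ this follows from the starting data. For $p\ge1$ it follows from (3.1) and (S) when $j\le p-2$, and from (2.1) when $j=p-1$. Hence
$$g_p=hu_{p-n}+O(D_pz_p^3)=h\big(u_{p-n}+O(z_p^2)\big).$$
Together with (3.8), this proves (3.5) for $m=p$, with a fixed $C_1$. In particular $g_p\ne0$.

Also $H_pu_{p-n}=\rho_{p-n}u_{p-n}+O(z_p^3)$, by (3.1) and (S), or by the starting data if $p=0$. So
$$H_pg_p=h\rho_{p-n}\big(u_{p-n}+O(z_p^2)\big).$$
Since $G_p=I+O(z_p^3)$, equations (1.1) and (2.1) show that both quantities in (3.6) are $O(z_p^2)$ for $m=p$. They are at most $z_p$ for large $\Lambda$, which completes the induction. The theorem now follows from (3.7) with $\Lambda>K$. ∎

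For any $\sigma>0$, the sequence $\rho_i=1+\sigma2^{-i-1}$ satisfies both (1.4) and (3.4). Condition (3.4) even allows doubly exponential convergence, such as $\rho_i=1+\exp(-t^i)$ with $1<t<\theta_n$.

## 4. The least order of Biggs' method and the BFGS

In this section we show that Biggs' method never suffers the slowdown of Theorem 3.3. The property we need is

$$|\rho_i-1|=O(\varepsilon_i). \tag{4.1}$$

Schnabel [14, (4.5)] obtained this estimate for (1.3) from the identity
$$\rho_i^{-1}-1=\frac3{s_i^Ty_i}\int_0^1(2t-1)\,s_i^T\big[\nabla^2f(x_i+ts_i)-\nabla^2f(x_*)\big]s_i\,dt.$$
The identity holds for any step length, and projection onto $[\rho_{\min},\rho_{\max}]$ preserves (4.1).

Our proof makes finite termination quantitative. On a quadratic, each BFGS step that does not reach $x_*$ lowers the rank of $P_i(H_i-I)$ by one. For a general function we replace the rank by a determinant that is insensitive to singular values below the current error. The resulting bound involves all earlier errors, and needs no independence of the steps.

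**Theorem 4.1** Let $n\ge2$, and let Assumption A hold. For every infinite run obeying (4.1), there is a constant $C$ such that

$$\varepsilon_{k+n}\le C^{k+1}\varepsilon_0\varepsilon_1\cdots\varepsilon_k\qquad(k\ge0). \tag{4.2}$$

Consequently $\varepsilon_k\le\exp(-c\tau_n^k)$ for some $c>0$ and all large $k$. In particular, the BFGS and Biggs' method have R-order at least $\tau_n$.

**Proof:** For an $n\times n$ matrix $F$ with singular values $\sigma_j$, and for $\eta>0$, let
$$\Phi(F,\eta)=\det(\eta^2I+FF^T)^{1/2}=\prod_{j=1}^n(\eta^2+\sigma_j^2)^{1/2}.$$
A change of $O(\eta)$ in $F$ changes each $\sigma_j$ by $O(\eta)$. It therefore changes $\Phi$ by a factor bounded above and below.

Put $F_m=P_m(H_m-I)$ and $W_m(\eta)=\Phi(F_m,\eta)/\eta$. Since $F_m$ is singular, $W_m$ is increasing in $\eta$, and $W_m(\eta)\ge\eta^{n-1}$. We claim that

$$q_mW_{m+1}(\eta)\le C\eta\,W_m(\eta)\qquad\text{whenever }\eta\ge\varepsilon_m. \tag{4.3}$$

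By (2.2), (2.3) and $P_mH_mg_m=0$,
$$H_{m+1}g_{m+1}=P_mH_mP_mg_m+O(\varepsilon_m^2)=-(u_m^Tg_m)P_mH_mu_m+O(\varepsilon_m^2).$$
The left side is parallel to $u_{m+1}$ and has norm comparable to $\varepsilon_{m+1}$. Also $|u_m^Tg_m|\asymp\varepsilon_m$ and $P_mH_mu_m=F_mu_m$. Hence
$$F_mu_m=\beta u_{m+1}+O(\varepsilon_m),\qquad|\beta|\asymp q_m.$$
Let $Z=P_m(H_m-I)P_m$. The last relation, (2.3) and (4.1) give
$$F_m=Z+\beta u_{m+1}u_m^T+O(\eta),\qquad F_{m+1}=P_{m+1}Z+O(\eta).$$

Write $N=\eta^2I+Z^2$ in an orthonormal basis whose first vector is $u_{m+1}$. Let $d$ be the minor obtained by deleting its first row and column. Since $Zu_m=0$,
$$\Phi(Z+\beta u_{m+1}u_m^T,\eta)^2=\det(N+\beta^2u_{m+1}u_{m+1}^T)=\det N+\beta^2d\ge\beta^2d.$$
On the other hand, $\Phi(P_{m+1}Z,\eta)^2=\eta^2d$. This proves (4.3).

Now fix $k$, and apply (4.3) for $m=0,\dots,k+n-1$ with the nonincreasing values $\eta_m=\varepsilon_{\min\{m,k\}}$. By the monotonicity of each $W_m$,
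$$\varepsilon_k^{n-1}\le W_{k+n}(\varepsilon_k)\le W_0(\varepsilon_0)\prod_{m=0}^{k+n-1}\frac{C\eta_m}{q_m}=C^{k+n}W_0(\varepsilon_0)\frac{\varepsilon_0}{\varepsilon_{k+n}}\,\varepsilon_0\cdots\varepsilon_k\,\varepsilon_k^{n-1}.$$
Cancelling $\varepsilon_k^{n-1}$ and enlarging $C$ gives (4.2).

Finally, let $M_i=-\ln(C\varepsilon_i)$ and $A_k=\sum_{i\le k}M_i-\ln C$. Then (4.2) says that $M_{k+n}\ge A_k$, so $A_{k+n}\ge A_{k+n-1}+A_k$. Since $A_k\to\infty$, both $A_k$ and $M_k$ are eventually at least a positive multiple of $\tau_n^k$. ∎

We next show that $\tau_n$ cannot be increased. Examples of this kind for the BFGS are due to Powell [12]. Realizing a prescribed run by local corrections to a quadratic is also a known device; see for instance [9]. We give the construction because it must also control function values in order to cover Biggs' method.

**Theorem 4.2** For each $n\ge2$ there are a function satisfying Assumption A and starting data for which the BFGS and Biggs' method generate the same run, of R-order exactly $\tau_n$.

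**Proof:** Now let $\omega_i=\exp(-\Lambda\tau_n^i)$ with $\Lambda$ large, so that $\omega_{i+1}/\omega_i=\omega_{i-n+1}$. Take $x_0=0$, $B_0=I$ and $\|g_0\|=\omega_0$. At step $i$, set $s_i=-B_i^{-1}g_i$. Choose $g_{i+1}$ of norm $\omega_{i+1}$, orthogonal to the at most $n-1$ vectors $s_j$ with $\max\{0,i-n+2\}\le j\le i$. The BFGS update of $B_i=H_i^{-1}$ is then
$$B_{i+1}=B_i+\frac{y_iy_i^T-g_ig_i^T}{g_i^TB_i^{-1}g_i}.$$
The correction is $O(\omega_{i-n+1})$ as long as $\|B_i-I\|\le1/2$. So for large $\Lambda$ all the $B_i$ are close to $I$, and they converge to a matrix $G$.

The corrections at steps $i+1,\dots,i+n-2$ annihilate $s_i$. Hence $B_{i+n-1}s_i=y_i$. Since $G-B_{i+n-1}=O(\omega_i)$, we have $Gs_i-y_i=O(\omega_i^2)$. The points $x_i$ converge to some $x_*$, with $\|x_i-x_*\|/\omega_i$ uniformly close to 1. Define
$$r_i=g_i-G(x_i-x_*)=\sum_{m\ge i}(Gs_m-y_m)=O(\omega_i^2),$$
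$$a_i=-\tfrac12\sum_{m\ge i}(r_m+r_{m+1})^Ts_m=O(\omega_i^3).$$
Let $\chi$ be smooth, supported in the unit ball, and equal to 1 near the origin. Set
$$f(x)=\tfrac12(x-x_*)^TG(x-x_*)+\sum_{i\ge0}\chi\Big(\frac{4(x-x_i)}{\omega_i}\Big)\big[a_i+r_i^T(x-x_i)\big].$$
The supports are disjoint. On the $i$th support, $\|x-x_*\|\asymp\omega_i$, and the $j$th derivative of the $i$th term is $O(\omega_i^{3-j})$ for $0\le j\le3$. Thus $f$ satisfies Assumption A for large $\Lambda$.

Since $\nabla f(x_i)=g_i$ and $g_{i+1}\perp s_i$, the sequence is a BFGS run with exact line searches. It has $\varepsilon_i\asymp\omega_i$, so its order is $\tau_n$. The choice of $a_i$ gives
$$f(x_{i+1})-f(x_i)=\tfrac12(g_i+g_{i+1})^Ts_i.$$
Therefore (1.3) equals 1 at every step. ∎

Theorems 3.3 and 4.1 let us compare the methods on the same problem and from the same start.

**Corollary 4.3** Let $n$ and $f$ be as in Theorem 3.3, let $\sigma>0$, and take starting data supplied by that theorem for $\rho_i=1+\sigma2^{-i-1}$. Let $N_\sigma(\epsilon)$ be the number of iterations this method needs to reach $\varepsilon_i\le\epsilon$. Let $N(\epsilon)$ be the corresponding number for the BFGS or for Biggs' method. Then
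$$\liminf_{\epsilon\to0}\frac{N_\sigma(\epsilon)}{N(\epsilon)}\ge\frac{\ln\tau_n}{\ln\theta_n}.$$

**Proof:** The two theorems give
$$N_\sigma(\epsilon)=\frac{\ln\ln(1/\epsilon)}{\ln\theta_n}+O(1),\qquad N(\epsilon)\le\frac{\ln\ln(1/\epsilon)}{\ln\tau_n}+O(1).\qquad∎$$

The ratio $\ln\tau_n/\ln\theta_n$ is about 1.36 for $n=3$ and 2.47 for $n=10$. It is asymptotic to $\log_2n$.

## 5. Summary and concluding remarks

With exact line searches, $n\ge3$ and Assumption A, condition (1.4) is more than Q-superlinear convergence requires. A prescribed sequence of parameters between positive bounds guarantees that rate exactly when it converges, and its limit need not be 1. However, (1.4) is too weak to preserve the R-order of the BFGS, in the sense of Ortega and Rheinboldt [10]. Its worst case, $\theta_n$, is no better than that of arbitrary bounded parameters.

Biggs' method keeps the least order $\tau_n$ of the BFGS because it satisfies (4.1). Schnabel's comparison of these two methods therefore extends to their least orders, but the extension fails for the general class (1.4). By Dixon's theorem [6], the convex combinations of the BFGS and DFP updates generate identical points under exact line searches, so $\tau_n$ is also their least order.

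Our results are asymptotic, and the difference in Corollary 4.3 may appear only at very high accuracy. We make no claim about unit steps. The example in Theorem 4.2 is not claimed to be three times continuously differentiable. We have also not determined the least order when $|\rho_i-1|=O(\varepsilon_i^\alpha)$ for a fixed $0<\alpha<1$; Theorems 3.2 and 4.2 place it between $\theta_n$ and $\tau_n$.
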